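# An Adversarial Separation Principle for Linear Quadratic Control with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether untrusted predictions can be made safe for control without knowing which system will use them. The setting is unconstrained, time-invariant linear quadratic control with $n$ states and horizon $T$. We construct a deterministic forecaster that knows only $n$ and $T$ and revises the predictions online by solving convex programs. For every plant, standard model predictive control (MPC) on the revised forecasts exceeds the offline optimal cost by at most $O(\log^2 2n)\,\gamma^2$ times the squared prediction error. Here $\gamma^2$ is the best coefficient attainable by any online controller designed for that plant. The factor $\log^2 2n$ is optimal when $T\ge\sqrt n$, even among randomized forecasters. Every affine forecaster loses $\Omega(n^2)$ when $T\ge 2^n$. With a trust budget, our forecaster also gives a bounded competitive ratio for arbitrary disturbances and predictions. The budget costs a constant factor and an additive term in the error bound, and that term is independent of $T$ for bounded predictions. Finally, attaching the forecaster to the Kalman filter of an LQG controller solves regular output-feedback $H_\infty$ problems, on any given horizon, up to a factor logarithmic in the state and input dimensions.

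---

We consider online linear quadratic control in which predictions of future disturbances come from a source that may be wrong.

Such predictions are usually produced far from the systems that use them. A single weather or demand forecast may feed many controllers, each with its own dynamics and costs. In stochastic control this division of labor is free. By certainty equivalence [19], the forecaster reports the conditional mean, every controller plans as if the report were exact, and every controller is optimal.

Worst-case theory offers no such division. Li, Yang, Qu, Shi, Yu, Wierman and Low [14] obtain consistency and robustness by shrinking the predictions, with a trust parameter tuned through the matrices of the plant. They also measure prediction error in a plant-dependent norm, because one error can harm two systems very differently. Likewise, $H_\infty$ and regret-optimal controllers guard against the disturbances that are worst for one particular plant. This leads to our question:

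> *Can predictions be repaired once, without knowledge of the plant, so that trusting them fully is close to worst-case optimal for every plant?*

**Contributions.** We show that they can, and we determine the loss up to an absolute constant. We call this loss the *price of separation*.

**Theorem (Informal).** *For stabilizable, unconstrained linear quadratic plants with $n$ states and horizon $T\ge\sqrt n$, the price of separation is $\Theta(\log^2 2n)$. Moreover, one forecaster, depending only on $n$ and $T$, ensures that MPC satisfies*
$$
\mathsf{ALG}-\mathsf{OPT}\le \min\Big\{O(\log^2 2n)\,\gamma^2\|w\|^2,\ \ O(\log^2 2n)\,\gamma^2\|w-\widehat w\|^2+C\max_t\|\widehat w_t\|^2\Big\}
$$
*for every such plant, all disturbances $w$ and all predictions $\widehat w$. Here $\gamma^2$ is the optimal regret per unit of disturbance energy for the plant, and $C$ depends only on the plant.*

The constants in $O(\cdot)$ are absolute. They do not depend on the horizon, the stability margin or the conditioning of the costs, and no bound on the disturbances is assumed. The formal statements are Theorems 2.2, 2.3 and 3.1.

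The forecaster has to be nonlinear. Linear controllers are optimal for each single plant, yet over long horizons ($T\ge2^n$) every affine forecaster has price $\Omega(n^2)$ (Theorem 2.1). This covers plain MPC and every fixed trust parameter.

The main difficulty is that plants of a given dimension can have arbitrarily long memory. No window of time is long enough to evaluate a forecast for all of them. We therefore divide time into episodes according to the *energy* of the signal. Within an episode, the forecaster guards against one virtual plant and keeps the Gram matrix of its errors small in Frobenius norm. Between episodes, it updates the virtual plant by a gradient step. About $n^2$ episodes per doubling of the energy suffice for all plants, and the interaction among these episodes accounts for the logarithm.

Section 4 derives approximate separation principles for $H_\infty$ control. It also shows that the choice of criterion matters: no plant-independent forecaster approximates the *optimal competitive ratio* within any finite factor, even for $n=2$.

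**Related Work.** Our model is that of [14], which builds on the analysis of MPC in [22, 23]. The self-tuning bound in [14] assumes bounded signals and contains a term for their variation. Li [13] removes that term and treats nonlinear systems by learning the trust parameter from delayed feedback. Other learning controllers compete with classes of policies [5, 21], or attain the optimal competitive ratio up to an additive term [7]. These methods use information about the plant, and their guarantees involve bounds on the signals or trajectories.

For a single plant, optimal regret per unit of disturbance energy is well understood [8, 17], as is the optimal competitive ratio [9, 18]. Both reduce to approximating a noncausal operator by a causal one, and we use the former optimum as our benchmark. The $H_\infty$ controller has a separation structure, but its estimator depends on the cost [4]. Ignoring the future loses at most a factor $1+\log_2T$ in gain, by triangular truncation [12], and at most $2n$ over an infinite horizon [6]. To our knowledge, no plant-independent rule with a horizon-free loss of $o(n)$ in gain was known.

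Forecasting for unknown decision makers is studied in omniprediction [10] and U-calibration [11], where decisions have no dynamics and the losses are additive. Preciado [16] studies statistical calibration of forecasts for MPC.

Several tools in our proofs are classical. Acting on a worst-case continuation of the past is the certainty equivalence of [2, 20]. Learning which objective to guard against follows approachability [3] and online gradient descent [25]. Our logarithmic lower bound embeds the Hilbert matrix in a matrix-valued filter, a device familiar from vector-valued harmonic analysis [15].

## 1 Preliminaries

A *plant* is a tuple $(A,B,Q,R)$ with $(A,B)$ stabilizable and $Q,R\succ0$. Its state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1.$$
The cost is $\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T$, where $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Put
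$$S=R+B^\top PB,\qquad K=S^{-1}B^\top PA,\qquad F=A-BK.$$
The matrix $F$ has spectral radius less than one. An online controller chooses $u_t$ before seeing $w_t$. We write $\mathsf{ALG}$ for its cost and $\mathsf{OPT}$ for the offline optimal cost.

A *signal* is a sequence $v=(v_0,\dots,v_{T-1})$ of vectors, extended by zero, with $\|v\|^2=\sum_t\|v_t\|^2$. The signal $v_{<s}$ keeps the entries before time $s$ and sets the others to zero; $v_{\le s}$ and $v_{\ge s}$ are similar. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 1.1 Untrusted Predictions and Forecasters

An arbitrary prediction $\widehat w$ is given at time $0$. At time $t$, a *forecaster* outputs a signal $f^t$ that depends only on $n$, $T$, $\widehat w$, $w_{<t}$ and possibly random bits. It does not know the plant. Each plant runs MPC, which treats the current forecast as exact [22]:
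$$u_t=-Kx_t-S^{-1}B^\top\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Pf^t_\tau .\tag{1}$$

A *filter* is a sequence of $m\times d$ matrices $L_k$, $k\ge0$, acting on signals by $(Lv)_t=\sum_{k\ge0}L_kv_{t+k}$. The filter of a plant is
$$L_k=S^{-1/2}B^\top(F^\top)^kP .$$
For $0\le s<T$, the *corner* $\Gamma_s$ is the block matrix $(L_{\tau-t})_{0\le t\le s\le\tau<T}$. Define
$$\gamma=\gamma(L)=\max_s\|\Gamma_s\|.$$
A filter has *order at most $n$* if all its corners have rank at most $n$. The filter of a plant has this property, because $(F^\top)^{\tau-t}=(F^\top)^{s-t}(F^\top)^{\tau-s}$.

The following facts are known [8, 17, 23]. Appendix A contains a short proof.

**Lemma 1.** *(a) Any sequence of actions satisfies*
$$\mathsf{ALG}-\mathsf{OPT}=\sum_t\|S^{1/2}(u_t+Kx_t)+(Lw)_t\|^2 .$$
*In particular, MPC satisfies $\mathsf{ALG}-\mathsf{OPT}=\sum_t\|(L(w-f^t))_t\|^2$.*

*(b) Fix a plant and $\widehat w$. The least $g$ for which some online controller, possibly nonlinear and randomized, satisfies $\mathbb E[\mathsf{ALG}]-\mathsf{OPT}\le g\|w-\widehat w\|^2$ for all $w$ is $g=\gamma^2$.*

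### 1.2 Defining the Price of Separation

Lemma 1(b) gives the best sensitivity to prediction error available to a designer who knows the plant. We compare forecasters with this benchmark.

**Definition 1.1.** Fix $n$, $T$ and $\widehat w$. A forecaster has **price** at most $g$ if MPC satisfies
$$\mathbb E[\mathsf{ALG}]-\mathsf{OPT}\le g\,\gamma^2\|w-\widehat w\|^2$$
for every plant with $n$ states, with any number of inputs, and for every $w$. The **price of separation** is the infimum of the prices of all forecasters.

A finite price implies $1$-consistency: the cost is optimal when $w=\widehat w$. Robustness asks for a guarantee that does not depend on $\widehat w$, and we add it in Section 3.

### 1.3 Background: Existing Algorithms

The $\lambda$-confident controller of [14] is MPC with $f^t=\lambda\widehat w$, which is plant-independent for fixed $\lambda$. The self-tuning controller of [14] chooses $\lambda$ using $F$, $P$ and $BS^{-1}B^\top$. When $\widehat w=0$, both reduce to $u_t=-Kx_t$. At the other extreme, the regret-optimal controller [8, 17] attains $\gamma^2$, but it must be synthesized separately for each plant.

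## 2 Plant-Independent Forecasting

### 2.1 Warmup: Affine Forecasters

Call a forecaster *affine* if, for the given $\widehat w$, each $f^t$ is an affine function of $w_{<t}$. The function may vary with $t$.

**Theorem 2.1.** *Let $n\ge2$ and $T\ge2^n$. For every $\widehat w$, every affine forecaster has price at least $\lfloor n/2\rfloor^2/(32\pi^2)$.*

The proof is in Appendix C. A long horizon is necessary here, since Lemma 4 in Appendix A shows that $f^t=\widehat w$ has price at most $(1+\log_2T)^2$. Our goal is a price that is small uniformly in $T$.

### 2.2 The Episodic Forecaster

We describe how to forecast an arbitrary signal $v$ with entries in $\mathbb R^d$. Define weights $\omega_k$ and row vectors $\rho_t(h)\in\mathbb R^{1\times dT}$ by
$$\frac1{\omega_k}=\frac1{k+1}+\frac1{T-k},\qquad \rho_t(h)=\big(\omega_k^{-1/2}h_{t+k}^\top\big)_{k=0}^{T-1}.$$
Let $H_s(h)$ be the $T\times dT$ matrix whose row $t$ is $\rho_t(h)$ for $t\le s$ and zero for $t>s$. Let $\mathcal X_s$ be the space of signals that vanish before time $s$. The set of *virtual plants* is
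$$\mathcal K=\Big\{\Lambda\succeq0:\ \operatorname{tr}\Lambda\le n,\ \ \operatorname{tr}\big(H_s(h)\Lambda H_s(h)^\top\big)\le\|h\|^2\ \text{ for all } s \text{ and } h\in\mathcal X_s\Big\}.$$
This set is convex and compact. For $\Lambda\in\mathcal K$, define the potential
$$\Psi_\Lambda(Z)=\operatorname{tr}(Z\Lambda Z^\top)+\|Z^\top Z\|_F .$$

Episodes are determined by the energy $V_t=\|v_{\le t}\|^2$. Let $a_1$ be the first time with $v_t\neq0$, and let $a_{i+1}$ be the first time with $V_t>(1+n^{-2})V_{a_i}$. The *body* $v^i$ of episode $i$ is $v$ restricted to $a_i<t<a_{i+1}$. For the last episode, it is $v$ restricted to $t>a_i$. Thus
$$\|v^i\|^2\le\delta_i:=V_{a_i}/n^2.\tag{2}$$

Episode $i$ issues the forecasts at times $a_i<t\le a_{i+1}$, and the last episode issues all remaining forecasts. During episode $i$, let $Z_t(y)$ be the matrix with rows $\rho_s(y-f^s)$ for $a_i<s<t$ and zero rows elsewhere. It records the errors made so far in the episode if the body turns out to be $y$.

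> **Algorithm 1: Episodic Forecasting**
>
> Set $\Lambda_1=0$. Output $f^t=0$ until a nonzero entry of $v$ has been observed.
>
> At each forecast time $t$ of episode $i$, output
> $$f^t=\arg\max\big\{\Psi_{\Lambda_i}(Z_t(y))-26\|y\|^2\ :\ y_{<t}=v^i_{<t}\big\}.$$
> After its last forecast time $b$, set $Z^i=Z_{b+1}(v^i)$ and $G_i=(Z^i)^\top Z^i$, and update
> $$\Lambda_{i+1}=\operatorname{Proj}_{\mathcal K}\Big(\Lambda_i+\frac{G_i}{13\,\delta_i}\Big).$$

Only the entries of $f^t$ from time $t$ onward are used. The objective is strongly concave, as Appendix B shows. The projection, taken in Frobenius norm, is a semidefinite program of size polynomial in $dT$. Our analysis assumes that these convex programs are solved exactly.

Throughout, let $\kappa_n=12+10\log_2n$. We have not optimized constants.

**Theorem 2.2.** *For all $d$ and $T$, every signal $v$ and every filter $L$ of order at most $n$, Algorithm 1 satisfies*
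$$\sum_t\|(L(v-f^t))_t\|^2\le\kappa_n^2\,\gamma(L)^2\,\|v\|^2 .$$
*Consequently, the forecaster that runs Algorithm 1 on $w-\widehat w$ and adds $\widehat w$ to its output has price at most $\kappa_n^2$.*

The theorem follows from two lemmas, proven in Appendix B. Put $a_0=-1$. Define the *cross error* by $c_t=(Lv_{\ge a_i})_t$ for $a_{i-1}<t\le a_i$, and by $c_t=0$ after the last $a_i$.

**Lemma 2 (Within episodes).** *If $L$ has order at most $n$, then*
$$\sum_i\sum_t\|(L(v^i-f^t))_t\|^2\le39\,\gamma^2\|v\|^2,$$
*where the inner sum runs over the forecast times of episode $i$.*

**Lemma 3 (Across episodes).** *For every filter, $\|c\|\le5(1+2\log_2n)\,\gamma\|v\|$.*

*Proof of Theorem 2.2.* The case $v=0$ is trivial. For $t\le a_1$, the error is $c_t$. At a forecast time $t$ of episode $i$, it is $(L(v^i-f^t))_t+c_t$. Its total norm is therefore at most $(\sqrt{39}+5+10\log_2n)\gamma\|v\|\le\kappa_n\gamma\|v\|$. The claim about the price follows from Lemma 1(a). ∎

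The logarithm in Lemma 3 is unavoidable. The next theorem is proven in Appendix C.

**Theorem 2.3.** *Let $N=\lfloor\sqrt n\rfloor$ and $T\ge N$. For every $\widehat w$, every forecaster, deterministic or randomized, has price at least $\ln^2(1+N/2)/(2\pi^2)$.*

Together, the two theorems show that the price of separation is $\Theta(\log^2 2n)$ whenever $T\ge\sqrt n$.

## 3 Consistent and Robust Forecasting

The bound in Theorem 2.2 grows with the prediction error. To cap it, we limit the energy of the predictions that are trusted by the energy of the disturbances already observed. This rule is also independent of the plant.

> **Algorithm 2: Forecasting with a Trust Budget**
>
> For $t=0,\dots,T-1$:
>
> 1. Let $\sigma_t$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $4\|w_{<t}\|$. If $w_{<t}=0$, let $\sigma_t=0$.
> 2. Set $p^t_\tau=\widehat w_\tau$ if $\|\widehat w_{\le\tau}\|\le\sigma_t$, and $p^t_\tau=0$ otherwise.
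> 3. Output $f^t=p^t+\widetilde r^{\,t}$, where $\widetilde r^{\,t}$ is the forecast of Algorithm 1 given $r_0,\dots,r_{t-1}$.
> 4. Observe $w_t$ and set $r_t=w_t-p^t_t$.

Let $\beta=\max_t\|\widehat w_t\|$. For a plant, let $\mu=\sum_{k\ge0}k^2\|L_k\|$. This is finite and independent of $T$. Note also that $\gamma\le\sum_{k\ge 0}\|L_k\|$ for all $T$.

**Theorem 3.1.** *For every plant with $n$ states and all $w$ and $\widehat w$, MPC with Algorithm 2 satisfies*
$$\sqrt{\mathsf{ALG}-\mathsf{OPT}}\le\min\Big\{11\kappa_n\gamma\|w\|,\ \ 10\kappa_n\gamma\big(\|w-\widehat w\|+\beta\big)+\mu\beta\Big\}.$$

The proof is in Appendix D. The first bound is within $O(\log 2n)$ of the best gain possible without predictions, and it has no additive term. The second has a slope in the prediction error within $O(\log 2n)$ of the best possible.

The second bound needs some additive term. A controller with a finite gain in $\|w\|$ must play $u_t=-Kx_t$ while all past disturbances are zero. If $w=\widehat w$ is a top right singular vector of the largest corner, such a controller pays at least $\gamma^2\|\widehat w\|^2\ge\gamma^2\beta^2$ more than $\mathsf{OPT}$.

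**Competitive Ratio.** Since $w_t=x_{t+1}-Ax_t-Bu_t$ and $P\succeq Q$, we have $\|w\|^2\le c_0\mathsf{OPT}$, where $c_0=2\|[I\ A\ B]\|^2/\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$. With $\varepsilon=\|w-\widehat w\|^2$ and $\mathsf{OPT}>0$, Theorem 3.1 gives
$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\le1+\min\Big\{121\,c_0\kappa_n^2\gamma^2,\ \ \frac{200\,\kappa_n^2\gamma^2\,\varepsilon+2(10\kappa_n\gamma+\mu)^2\beta^2}{\mathsf{OPT}}\Big\}.$$
This bound has no variation term, and $\varepsilon$ is the ordinary squared error.

## 4 Case Studies

We now examine three classical design criteria.

### 4.1 Application 1: State-Feedback $H_\infty$ Control

Let $x_0=0$ and $\widehat w=0$. Let $\gamma_{\mathrm{sf}}^2$ be the infimum of the constants $g$ such that some online controller has $\mathsf{ALG}\le g\|w\|^2$ for all $w$. Then $\mathsf{OPT}\le\gamma_{\mathrm{sf}}^2\|w\|^2$, and $\gamma\le\gamma_{\mathrm{sf}}$ by Lemma 1(b). By Theorem 2.2, MPC with Algorithm 1 satisfies
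$$\mathsf{ALG}\le(1+\kappa_n^2)\,\gamma_{\mathrm{sf}}^2\,\|w\|^2$$
for every plant with $n$ states. The only plant-specific design step is the LQR Riccati equation.

### 4.2 Application 2: Output-Feedback $H_\infty$ Control

Under the standard regularity assumptions, an output-feedback problem can be parametrized around its LQG controller [24]. This gives the form
$$z=\Phi_1w+\Phi_2q,\qquad v=\Phi_3w.\tag{3}$$
Here $w$ collects the disturbances and sensor noise, $z$ is the regulated output, and $v$ is the normalized Kalman innovation. The correction $q_t$ to the action may depend on $v_{<t}$.

We take (3) as our model and make the following assumptions. The $\Phi_i$ are stable, causal, finite-dimensional, time-invariant systems acting on $\ell_2(\mathbb Z)$. They satisfy $\Phi_2^*\Phi_2=I$ and $\Phi_3\Phi_3^*=I$. The systems $\Phi_2$ and $\Phi_3$ have at most $n$ states each, and $q_t\in\mathbb R^m$. The optimal $H_\infty$ level is
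$$\gamma_\infty=\inf_Y\|\Phi_1+\Phi_2Y\Phi_3\|,$$
where $Y$ ranges over bounded, strictly causal linear operators.

Write $\Phi_2^*\Phi_1\Phi_3^*=Y_0-L$, where $Y_0$ is strictly causal and $L$ is a filter in the sense of Section 1.1. The $H_2$-optimal choice is $q=-Y_0v$, which forecasts all future innovations to be zero.

**Theorem 4.1.** *In model (3), run Algorithm 1 on $v_0,\dots,v_{T-1}$ with order parameter $2n+m$, and let $q_t=-(Y_0v)_t+(Lf^t)_t$. Then every finite-energy $w$ that vanishes before time $0$ satisfies*
$$\|z_{<T}\|\le(4+\kappa_{2n+m})\,\gamma_\infty\|w\|.$$

The proof is in Appendix E. The Kalman filter does not depend on the cost, and the forecaster depends only on the dimensions and the horizon. The cost enters only through the linear maps $Y_0$ and $L$.

### 4.3 A Limitation: The Optimal Competitive Ratio

Section 3 gives a bounded competitive ratio for each plant. However, this ratio cannot be close to optimal for all plants at once.

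**Proposition 4.2.** *Let $n=2$, $T\ge2$, $x_0=0$, $\widehat w=0$ and $a>0$. There are two plants, each admitting a $2$-competitive online controller, such that MPC with any forecaster has expected competitive ratio at least $1+a^2/2$ on one of them.*

*Proof.* For $\alpha=\pm a$, take
$$A=\begin{pmatrix}0&0\\ \alpha&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=I,\qquad R=1.$$
Then $P=\operatorname{diag}(1+a^2/2,\,1)$, $L_0=(0,1)/\sqrt2$, and $L_k=0$ for $k\ge1$. Minimizing $u_t^2+x_{t+1,2}^2$ at each step shows that
$$\mathsf{OPT}\ge\tfrac12\sum_t(\alpha w_{t-1,1}+w_{t,2})^2 .$$
The right side equals $\mathsf{ALG}-\mathsf{OPT}$ for the plant-dependent forecast $f^t_{t,2}=-\alpha w_{t-1,1}$. That controller is therefore $2$-competitive.

Now let $w_0=(1,0)^\top$, $w_1=(0,-\alpha)^\top$, and $w_t=0$ afterwards. Then $\mathsf{OPT}=1$. The law of $f^1$ does not depend on $\alpha$, so $\frac12\mathbb E(\alpha+f^1_{1,2})^2\ge a^2/2$ for one of the two signs. ∎

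## 5 Concluding Remarks

In linear quadratic control, protection against bad predictions can be moved from the controller into a forecaster that knows only the state dimension and the horizon. For $T\ge\sqrt n$, doing so costs a factor $\Theta(\log^2 2n)$ in worst-case regret per unit of squared error.

Three questions remain. Our lower bound uses about $\sqrt n$ inputs and disturbance directions, and we do not know whether the price is constant for single-input plants. Algorithm 1 works with matrices whose size grows with $T$, so a practical version would need a compact state. Finally, under state or input constraints, point forecasts are not sufficient even in the stochastic case, and a different form of separation would be needed.

## A Useful Lemmas

*Proof of Lemma 1.* (a) Let $g_t=\sum_{\tau\ge t}(F^\top)^{\tau-t}Pw_\tau$ and $J_t(x)=x^\top Px+2x^\top F^\top g_t$. The Riccati equation and the recursion $g_t=Pw_t+F^\top g_{t+1}$ give
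$$x^\top Qx+u^\top Ru+J_{t+1}(Ax+Bu+w_t)=J_t(x)+\|S^{1/2}(u+Kx)+S^{-1/2}B^\top g_t\|^2+b_t,$$
where $b_t$ does not depend on $x$ or $u$. Sum over $t$ and note that $S^{-1/2}B^\top g_t=(Lw)_t$. The offline optimum makes every square vanish, which proves (a).

(b) Let $h$ vanish before time $s$. The actions up to time $s$ have the same law under $w=\widehat w+h$ and $w=\widehat w-h$. By (a) and the parallelogram law, the two expected excess costs average to at least $\|\Gamma_sh\|^2$. Hence $g\ge\gamma^2$.

Arveson's distance formula [1] states that the distance in operator norm from a block matrix to the strictly block lower triangular matrices is the largest norm of its corners. So some strictly causal $Y$ has $\|L-Y\|=\gamma$. The controller defined by $S^{1/2}(u_t+Kx_t)=-(L\widehat w+Y(w-\widehat w))_t$ attains $g=\gamma^2$. ∎

The next lemma is the classical bound on triangular truncation [12].

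**Lemma 4.** *Let $-1=s_0<s_1<\dots<s_{M+1}\le T$. Keep the entries of $L$ with row $t\in(s_{i-1},s_i]$ and column $\tau\in[s_j,s_{j+1})$ for $1\le i\le j\le M$, and set the others to zero. The resulting matrix has norm at most $(1+\log_2M)\gamma$.*

*Proof.* Let $k=\lceil M/2\rceil$. The blocks with $i\le k\le j$ form a submatrix of $\Gamma_{s_k}$. The other blocks form two triangles of size at most $\lfloor M/2\rfloor$, on disjoint rows and disjoint columns. Induction on $M$ completes the proof. ∎

The weights $\omega_k$ were chosen so that both parts of the following lemma hold.

**Lemma 5.** *(a) If $h\in\mathcal X_s$, then $\|H_s(h)^\top H_s(h)\|_F\le4\|h\|^2$.*

*(b) If $L$ has order at most $n$ and $\gamma>0$, there is $\Lambda_L\in\mathcal K$ such that $\|(Lh)_t\|^2=\gamma^2\rho_t(h)\Lambda_L\rho_t(h)^\top$ for all $t$ and $h$.*

*Proof.* (a) The matrix $H_s(h)H_s(h)^\top$ has the same Frobenius norm. For $t,t'\le s$, its $(t,t')$ entry is
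$$\sum_{k=0}^{T-1}\Big(\frac1{k+1}+\frac1{T-k}\Big)\langle h_{t+k},h_{t'+k}\rangle .$$
Split it into two symmetric matrices, one for each fraction. In the first, write $t=s-i$, $t'=t-l$ and $\alpha_j=\|h_{s+j}\|$. In the second, write $t=i$, $t'=t+l$ and $\alpha_j=\|h_{T-1-j}\|$. In both cases, for $i,l\ge0$, the entry has absolute value at most
$$\sum_{j\ge0}\frac{\alpha_j\alpha_{j+l}}{i+j+l+1}.$$

We have $\sum_{i\ge0}(i+p)^{-2}\le2/p$ for $p\ge1$. Apply Minkowski's inequality to the sum over $i$, and then Cauchy–Schwarz to the sum over $j$. The squared Frobenius norm of each matrix is at most
$$2\sum_{l\ge0}\Big(\sum_{j\ge0}\alpha_j\alpha_{j+l}\sqrt{\tfrac2{j+l+1}}\Big)^2\le4\|h\|^2\sum_{j,l\ge0}\frac{\alpha_{j+l}^2}{j+l+1}=4\|h\|^4 .$$
Adding the two norms proves (a).

(b) Let $\bar L=[\sqrt{\omega_0}L_0\ \cdots\ \sqrt{\omega_{T-1}}L_{T-1}]$ and $\Lambda_L=\bar L^\top\bar L/\gamma^2$. The identity holds because $(Lh)_t=\bar L\rho_t(h)^\top$. For $h\in\mathcal X_s$, it gives
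$$\operatorname{tr}\big(H_s(h)\Lambda_LH_s(h)^\top\big)=\|\Gamma_sh\|^2/\gamma^2\le\|h\|^2 .$$
For $s=\lfloor(T-1)/2\rfloor$, the block $L_k$ occurs in $\Gamma_s$ exactly $\min\{k+1,T-k\}\ge\omega_k$ times. Since $\Gamma_s$ has rank at most $n$,
$$\gamma^2\operatorname{tr}\Lambda_L=\sum_k\omega_k\|L_k\|_F^2\le\|\Gamma_s\|_F^2\le n\gamma^2 .$$
Hence $\Lambda_L\in\mathcal K$. ∎

For the lower bounds, we need to know that plants approximate all stable filters with $n$ states, up to scale.

**Lemma 6.** *Suppose a forecaster has price at most $g$. Let $L_k=CA_0^kE$, where $A_0,E\in\mathbb R^{n\times n}$ and $A_0$ has spectral radius less than one. Then, for every $w$,*
$$\mathbb E\sum_t\|(L(w-f^t))_t\|^2\le g\,\gamma(L)^2\|w-\widehat w\|^2 .$$

*Proof.* The inequality holds for filters of plants. It is preserved by scaling $L$ and, by Fatou's lemma, by taking limits of $L_0,\dots,L_{T-1}$. We may therefore assume that $E$ is invertible. Replacing $(C,A_0)$ by $(CE,E^{-1}A_0E)$, we may assume that $E=I$.

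Let $X=\sum_kA_0^k(A_0^\top)^k$, so that $X-A_0XA_0^\top=I$. For $\zeta>0$, consider the plant
$$A=XA_0^\top X^{-1},\qquad B=\zeta XC^\top,\qquad Q=X^{-2},\qquad R=I .$$
The matrix $A$ is stable, and $X^{-1}=Q+A^\top X^{-1}A$. Comparison with the zero input gives $0\preceq P\preceq X^{-1}$. The Riccati equation then reads $P=Q+A^\top PA+O(\zeta^2)$. As $\zeta\to0$, we obtain $P\to X^{-1}$, $F\to A$ and $S\to I$. The filter of the plant, divided by $\zeta$, tends to $CX(A^\top)^kX^{-1}=CA_0^k$. ∎

## B Analysis of the Episodic Forecaster

### B.1 Proof of Lemma 2

**Step 1: concavity.** Fix episode $i$. Write $\Psi=\Psi_{\Lambda_i}$ and $U_t(y)=\Psi(Z_t(y))-26\|y\|^2$.

The function $\|Z^\top Z\|_F$ is the square of the Schatten $4$-norm $\|Z\|_4$. Thus $\Psi$ is continuously differentiable, with $\nabla\Psi(0)=0$ and, for $Z\ne0$,
$$\nabla\Psi(Z)=2Z\Big(\Lambda_i+\frac{Z^\top Z}{\|Z^\top Z\|_F}\Big).\tag{4}$$
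By Hölder's inequality for Schatten norms, the second derivative of $\|Z\|_4^4$ in a direction $Y$ is at most $12\|Z\|_4^2\|Y\|_4^2$. Hence the second derivative of its square root is at most $6\|Y\|_4^2$ wherever $Z\neq0$.

Changing $y$ by $h\in\mathcal X_t$ changes $Z_t(y)$, and also $Z_{t+1}(y)$, by a matrix $Y$ obtained from $H_t(h)$ by setting some rows to zero. The definition of $\mathcal K$ and Lemma 5(a) give
$$\operatorname{tr}(Y\Lambda_iY^\top)\le\|h\|^2,\qquad \|Y\|_4^2\le4\|h\|^2 .$$
So the second derivatives of $U_t$ and $U_{t+1}$ in direction $h$ are at most $(2+24-52)\|h\|^2$. Both functions are therefore strongly concave on the affine space $\mathcal A_t=\{y:y_{<t}=v^i_{<t}\}$. In particular, $f^t$ is well defined.

**Step 2: one episode.** Row $t$ of $Z_{t+1}(f^t)$ is zero, so $Z_{t+1}(f^t)=Z_t(f^t)$. By (4), row $t$ of $\nabla\Psi$ also vanishes at this matrix. Since $Z_{t+1}(y)$ and $Z_t(y)$ differ only in row $t$, the functions $U_{t+1}$ and $U_t$ have the same value and the same gradient at $f^t$.

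It follows that $f^t$ is a critical point of $U_{t+1}$ on $\mathcal A_t$. By concavity,
$$\max_{\mathcal A_t}U_{t+1}=U_t(f^t)=\max_{\mathcal A_t}U_t .$$
The spaces $\mathcal A_t$ decrease with $t$, and all contain $v^i$. At the first forecast time of the episode, the maximum is $0$. Hence $U_{b+1}(v^i)\le0$ at the last forecast time $b$. This means that
$$\langle\Lambda_i,G_i\rangle+\|G_i\|_F\le26\|v^i\|^2 .\tag{5}$$
If the last episode has no forecast times, we set $G_i=0$, and (5) still holds. By (2) and (5), $\|G_i\|_F\le26\delta_i$.

**Step 3: all episodes.** Let $\Lambda\in\mathcal K$. Projection onto $\mathcal K$ does not increase the distance to $\Lambda$, so
$$\langle\Lambda-\Lambda_i,G_i\rangle\le\frac{13\delta_i}2\Big(\|\Lambda_i-\Lambda\|_F^2-\|\Lambda_{i+1}-\Lambda\|_F^2\Big)+\frac{\|G_i\|_F^2}{26\delta_i}.$$
The last term is at most $\|G_i\|_F$. Squared distances in $\mathcal K$ are at most $2n^2$, because its elements are positive semidefinite with trace at most $n$. The numbers $\delta_i$ increase and are at most $\|v\|^2/n^2$. Summation by parts and (5) now give
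$$\sum_i\langle\Lambda,G_i\rangle\le13\|v\|^2+\sum_i\big(\langle\Lambda_i,G_i\rangle+\|G_i\|_F\big)\le39\|v\|^2,$$
since the bodies have disjoint supports.

If $\gamma=0$, the lemma is trivial. Otherwise, take $\Lambda=\Lambda_L$ from Lemma 5(b). The sum in the lemma equals $\gamma^2\sum_i\langle\Lambda_L,G_i\rangle$. ∎

### B.2 Proof of Lemma 3

Suppose there are $N$ episodes, and put $a_{N+1}=T$. The map $v\mapsto c$ keeps the entries of $L$ with rows in $(a_{i-1},a_i]$ and columns in $[a_j,a_{j+1})$, for $1\le i\le j\le N$.

For $l\ge0$, let group $l$ consist of the column blocks with $N-(l+1)n^2<j\le N-ln^2$. Restrict the map to one group, and merge all earlier row blocks into the first row block of that group. By Lemma 4, the restriction has norm at most $(1+2\log_2n)\gamma$.

The energy of $v$ on group $0$ is at most $\|v\|^2$. On a nonempty group $l\ge1$, it is at most
$$V_{a_{N-ln^2+1}}\le(1+n^{-2})^{-(ln^2-1)}\,V_{a_N}\le2^{1-l}\|v\|^2 .$$
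Since $1+\sum_{l\ge1}2^{(1-l)/2}<5$, the triangle inequality proves the lemma. ∎

## C Lower Bounds

In both proofs we write $v=w-\widehat w$ and subtract $\widehat w$ from the forecasts. We use Hilbert's inequality: the matrix $\big(1/(i+j+1)\big)_{i,j\ge0}$ has norm at most $\pi$.

### C.1 Proof of Theorem 2.1

Let $N=\lfloor n/2\rfloor$ and $\ell_k=\sum_{j=1}^N2^{-j}(1-2^{-j})^k$. Comparing term $j$ with the integral of $2(1-x)^k$ over $[2^{-j-1},2^{-j}]$ gives $\ell_k\le2/(k+1)$. For $M\ge2^N$, we also have
$$\sum_{k<M}\ell_k=\sum_{j=1}^N\big(1-(1-2^{-j})^M\big)\ge N/2 .$$

Identify the first two coordinates of $\mathbb R^n$ with $\mathbb C$. For $\theta\in[0,2\pi]$, let $L^\theta_k$ multiply this complex coordinate by $\ell_ke^{-\mathrm ik\theta}$ and ignore the other coordinates. This filter has a stable realization with $2N\le n$ real states, so Lemma 6 applies. By Hilbert's inequality, $\gamma(L^\theta)\le2\pi$.

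Take $v_t=e^{\mathrm it\theta}$, so that $\|v\|^2=T$. For $t\ge1$, each entry of an affine forecast $f^t$ is a trigonometric polynomial in $\theta$ of degree at most $t-1$. Hence all frequencies of $(L^\theta f^t)_t$ are less than $t$. The coefficient of $e^{\mathrm it\theta}$ in $(L^\theta(v-f^t))_t$ is therefore $\sum_{k<T-t}\ell_k$.

This coefficient is at least $N/2$ for $1\le t\le T-2^N$, which covers at least $T/2$ times. By Parseval's identity, the total squared error has average at least $TN^2/8$ over $\theta$. Lemma 6 gives $TN^2/8\le4\pi^2gT$. ∎

### C.2 Proof of Theorem 2.3

Let $e_0,e_1,\dots$ denote standard basis vectors, and let $\xi_0,\dots,\xi_{N-1}$ be independent uniform signs. Set $v_t=\xi_te_t$ for $t<N$ and $v_t=0$ otherwise. Define the $N\times n$ matrices
$$L^\xi_k=\frac1{k+1}\sum_{i=0}^{N-1-k}\xi_{i+k}\,e_ie_{i+k}^\top ,$$
which vanish for $k\ge N$. A block shift realizes this filter with $N^2\le n$ states, so Lemma 6 applies.

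In a corner, output coordinate $i$ at time $t$ is coupled to input coordinate $j$ at time $\tau$ only if $t-i=\tau-j$. The corner is therefore block diagonal, with one block for each value of this difference. Up to column signs, each block is a submatrix of $\big(1/(\tau-t+1)\big)_{t\le s\le\tau}$. Hence $\gamma(L^\xi)\le\pi$.

For $t<N$, coordinate $t$ of $(L^\xi(v-f^t))_t$ equals
$$\sum_{k=0}^{N-1-t}\frac{1-\xi_{t+k}\langle e_{t+k},f^t_{t+k}\rangle}{k+1}.$$
The forecast $f^t$ is independent of $(\xi_t,\dots,\xi_{N-1})$. Conditionally on $f^t$, this coordinate has mean $\sum_{k<N-t}1/(k+1)\ge\ln(1+N-t)$.

By Jensen's inequality, the expected total squared error is at least $\frac N2\ln^2(1+N/2)$. Lemma 6 bounds it by $g\pi^2N$ for each choice of signs, and the theorem follows. ∎

## D Proof of Theorem 3.1

Let $\bar p_t=p^t_t$ and $D^s=(p^s-p^{s-1})_{\ge s}$. For $\tau\ge t$,
$$w_\tau-f^t_\tau=(r_\tau-\widetilde r^{\,t}_\tau)+\sum_{s>t}D^s_\tau .$$
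By Lemma 1(a) and Theorem 2.2,
$$\sqrt{\mathsf{ALG}-\mathsf{OPT}}\le\kappa_n\gamma\|r\|+\sum_sd_s,\qquad d_s:=\|(LD^s)_{<s}\|.\tag{6}$$
The budgets do not decrease, and $D^s\ne0$ only if $\sigma_s>\sigma_{s-1}$. Also $\|D^s\|\le\|p^s\|\le\sigma_s$, so $d_s\le\gamma\sigma_s$. The budgets at these times are distinct powers of two. Thus, for any $\sigma\ge0$,
$$\sum_{s:\,\sigma_s\le\sigma}d_s\le2\gamma\sigma .\tag{7}$$

**Robustness.** We have $\|\bar p\|\le\sigma_{T-1}\le8\|w\|$, so $\|r\|\le9\|w\|$. By (6) and (7),
$$\sqrt{\mathsf{ALG}-\mathsf{OPT}}\le(9\kappa_n+16)\gamma\|w\|\le11\kappa_n\gamma\|w\|.$$

**Consistency.** If $\beta=0$, then $\widehat w=0$ and Theorem 2.2 suffices. Otherwise, let $\eta=\|w-\widehat w\|+\beta$.

Call a time $t$ *untrusted* if $\|\widehat w_{\le t}\|>\sigma_t$. At such a time,
$$4\|w_{<t}\|<\|\widehat w_{\le t}\|\le\|w_{<t}\|+\eta ,$$
and hence $\|\widehat w_{\le t}\|\le4\eta/3$. The signal $r$ is the sum of $w-\widehat w$ and the restriction of $\widehat w$ to the untrusted times. Using the last untrusted time, if there is one, we obtain $\|r\|\le3\eta$.

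By (7), the times with $\sigma_s\le40\eta$ contribute at most $80\gamma\eta$ to (6). Suppose now that $\sigma_s>40\eta$ and $D^s_\tau\ne0$. Since $\|w_{s-1}\|\le\eta$,
$$4\|w_{<s}\|-4\eta\le\sigma_{s-1}<\|\widehat w_{\le\tau}\|\le\|w_{<s}\|+\eta+\beta(\tau-s+1).$$
Together with $\|w_{<s}\|>\sigma_s/8$, this gives $\tau-s+1>\sigma_s/(4\beta)$. In words, a large revision concerns only the distant future.

For each $k$, at most $k$ pairs $t<s\le\tau$ have $\tau-t=k$. Therefore
$$d_s\le\beta\sum_{k>\sigma_s/(4\beta)}k\|L_k\| .$$
A given $k$ occurs in these sums for at most $k$ values of $s$, because the corresponding budgets are distinct powers of two in $(40\beta,4\beta k)$. These times thus contribute at most $\mu\beta$ in total.

The right side of (6) is at most $(3\kappa_n+80)\gamma\eta+\mu\beta$. Since $\kappa_n\ge12$, this is at most $10\kappa_n\gamma\eta+\mu\beta$. ∎

## E Proof of Theorem 4.1

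All signals in this proof are indexed by $\mathbb Z$. Put $M=\Phi_2^*\Phi_1\Phi_3^*=Y_0-L$. For strictly causal $Y$, put $\Phi_Y=\Phi_1+\Phi_2Y\Phi_3$. Then
$$M+Y=\Phi_2^*\Phi_Y\Phi_3^*,\qquad \Phi_1-\Phi_2M\Phi_3=\Phi_Y-\Phi_2\Phi_2^*\Phi_Y\Phi_3^*\Phi_3 .$$
Strictly causal operators have zero corners. Taking the infimum over $Y$, the first identity shows that every corner of $L$, finite or infinite, has norm at most $\gamma_\infty$. The second shows that $\|\Phi_1-\Phi_2M\Phi_3\|\le2\gamma_\infty$.

Next, consider the block of an operator with rows $t<s$ and columns $\tau\ge s$. The rank of this block is subadditive under products. It is zero for $\Phi_1$ and at most $n$ for each of $\Phi_2^*$ and $\Phi_3^*$. Adding the $m$ rows at time $s$ shows that $L$ has order at most $2n+m$.

By causality, $z_{<T}$ does not depend on $q_t$ for $t\ge T$. For the analysis, we may therefore set $q_t=-(Mv)_t$ at those times. Since $v$ and $q$ vanish before time $0$,
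$$-(Mv+q)=(Lv_{\ge T})_{<T}+(Lv_{<T})_{<0}+e,$$
where $e_t=(L(v_{<T}-f^t))_t$ for $0\le t<T$ and $e_t=0$ otherwise.

The first two terms have norm at most $\gamma_\infty\|v\|$ each. Theorem 2.2 gives $\|e\|\le\kappa_{2n+m}\gamma_\infty\|v\|$. Finally, $\|v\|\le\|w\|$ and
$$z=(\Phi_1-\Phi_2M\Phi_3)w+\Phi_2(Mv+q).$$
Hence $\|z_{<T}\|\le(4+\kappa_{2n+m})\gamma_\infty\|w\|$. ∎
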